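# Soft Covering with the Right Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft covering brings the output of a codebook close to a target in total variation, which says little about the shape of the output density. We ask what shape costs on the Gaussian channel, with a Gaussian target and signal-to-noise ratio $S$. A single peak costs nothing: at every rate above the mutual information, an equiprobable codebook can cover with a density that decreases along every ray from the origin. Convex level sets cost every codebook at least $S/(2(1+S))$ extra nats per symbol. If countably many weighted codewords are allowed and rate means entropy, half a nat buys log-concavity, and half a nat is exactly the price of approaching the curvature of the target. In that setting we also find the exact rate, at every fixed fraction of the target's curvature, for independent rotation-invariant codewords. Finite equiprobable codebooks can cover log-concavely at a finite rate, whose least value we do not determine.

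## I. Soft Covering and Shape

Wyner's soft-covering lemma [1] lets a codebook stand in for a random channel input once its rate exceeds the mutual information. We consider the channel $Y=X+Z$ in $\mathbb R^n$ with standard normal noise. The target $q$ is the density of $N(0,(1+S)\mathrm{Id})$, where $S>0$ is fixed, and the mutual information is $I=\frac12\ln(1+S)$.

Cuff [2] illustrates this case with $S=15$ and $b^n$ codewords, so that covering begins at $b=4$. His pictures are lumpy for $b=5$ and smoother for $b=32$. He expects higher dimension to smooth the first example too, and he notes that careful placement of codewords does not lower the threshold.

Total variation does not measure what the eye sees in such pictures. At a codeword of typical norm, the induced density is at least $(2\pi)^{-n/2}b^{-n}$. For $b=5$, this is exponentially larger than $q$ at the same point. How large must a codebook be for its output to be close to the Gaussian and also shaped like it?

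The answer depends on which feature of the bell is wanted. Careful placement produces a single peak for every $b>4$. Convex contours are impossible for $b<6.39$, so no arrangement of $5^n$ codewords has them while covering. If codewords may be weighted and $n\ln b$ is their entropy, then $b=6.60$ gives a density that is log-concave on all of $\mathbb R^n$.

## II. Literature

Han and Verdú [3] determine the least covering rate, measured either by codebook size or by entropy. One-shot bounds appear in [4], [5], exact exponents in [6], [7], and concentration over the random codebook in [2], [8]. Rényi criteria, including order infinity, are treated in [9]. Merhav [10] finds structure in the output that total variation misses. These works evaluate divergences and entropies. To our knowledge, the rate under a shape constraint has not been studied.

The closest achievability result comes from lattice Gaussian coding [11]. A small flatness factor gives uniform approximation of the density, at a loss of half a nat. Our converse shows that this loss is unavoidable, for every codebook, if the curvature is to be matched. Our construction shows that log-concavity alone is strictly cheaper.

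Modes of Gaussian mixtures are counted in [12] and, for random centers on the line, in [13]. With exponentially many random centers, [14] analyzes the density at a typical point. Lucibello and Mézard [15] compare one center's contribution with that of all the others, and the converse in Theorem 3 uses the same comparison.

Measures with bounded covariance under every exponential tilt are studied on the hypercube by Eldan and Shamir [16]. Log-concavity of a Gaussian mixture is a condition of that kind. We discretize such measures by the sensitivity sampling of Langberg and Schulman [17].

## III. Main Results

A *codebook* $\mathcal C$ is a finite or countable list of points $x(m)\in\mathbb R^n$, with repetitions allowed, and with positive weights $w_m$ summing to one. With $\varphi$ the standard normal density, it induces

$$p_{\mathcal C}(y)=\sum_m w_m\,\varphi(y-x(m)).$$

Its *rate* is $\frac1n\sum_m w_m\ln(1/w_m)$, which equals $\frac1n\ln M$ for $M$ equiprobable entries. A sequence of codebooks *covers* if $\|p_{\mathcal C}-q\|_{TV}\to0$. A random codebook is *isotropic* if its weights are deterministic and its codewords are independent, each with a rotation-invariant law.

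Put $\kappa=1/(1+S)$ and $\rho^2=S/(1+S)$, so that $-\nabla^2\ln q=\kappa\,\mathrm{Id}$. For $\alpha\in[0,1)$, call a density $p$ *$\alpha$-curved* if

$$-\nabla^2\ln p(y)\succeq\alpha\kappa\,\mathrm{Id}\qquad\text{for all }y\in\mathbb R^n.$$

Thus $0$-curved means log-concave. Define

$$\theta=\frac{S}{S+1-\alpha},\qquad \Delta=\big(\sqrt{1+S}-\sqrt S\big)^2,\qquad R_\alpha=I+\frac12-\frac{1-\theta}{2}\,\Delta .$$

**Theorem 1 (A single peak is free).** *For every $R>I$ there is a covering sequence of equiprobable codebooks such that, for large $n$, the size is at most $e^{nR}$ and $\langle y,\nabla p_{\mathcal C}(y)\rangle<0$ for all $y\ne0$.*

**Theorem 2 (Convexity is not free).** *Consider any covering sequence of codebooks, and let $R$ be the limit inferior of their rates.*

*(a) If all sets $\{p_{\mathcal C}\ge\lambda\}$ are convex, then $R\ge I+\rho^2/2$.*

*(b) If every $p_{\mathcal C}$ is $\alpha$-curved, then $R\ge I+\theta/2$.*

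**Theorem 3 (Exact rate for isotropic codebooks).** *Fix $\alpha\in[0,1)$.*

*(a) For every $R>R_\alpha$ there are $\epsilon>0$, $\delta_n\to0$, and countably infinite isotropic codebooks such that, for large $n$, the rate is at most $R$ and*

$$\mathbb P\big(p_{\mathcal C}\text{ is $\alpha$-curved and }\|p_{\mathcal C}-q\|_{TV}\le\delta_n\big)\ge1-2e^{-e^{\epsilon n}}.$$

*All but a vanishing part of the weight is shared equally by at most $e^{nR}$ codewords.*

*(b) If isotropic codebooks cover in probability and are $\alpha$-curved with probability tending to one, then the limit inferior of their rates is at least $R_\alpha$.*

**Theorem 4 (Finite equiprobable codebooks).** *For every $\alpha\in[0,1)$ there are $R=R(S,\alpha)<\infty$ and a covering sequence of equiprobable codebooks that, for large $n$, have size at most $e^{nR}$ and are $\alpha$-curved.*

Let $R^*(\alpha)$ be the infimum of the rates of $\alpha$-curved covering, over all weighted codebooks. Theorems 2 and 3 give

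$$\lim_{\alpha\to1}R^*(\alpha)=I+\frac12,\qquad I+\frac{\rho^2}{2}\le R^*(0)\le I+\rho-\frac{\rho^2}{2}. \tag{1}$$

The two bounds on $R^*(0)$ differ by less than $1/(2(1+S))$.

The proofs share some notation. For a probability measure $\mu$ and $p=\mu*\varphi$, let $\hat x(y)$ and $K(y)$ be the posterior mean and covariance of the input given the output $y$. Then

$$\nabla\ln p(y)=\hat x(y)-y,\qquad \nabla^2\ln p(y)=K(y)-\mathrm{Id}. \tag{2}$$

Hence $p$ is $\alpha$-curved exactly when $K\preceq(1-\alpha\kappa)\mathrm{Id}$ everywhere. Note that $\theta=\rho^2/(1-\alpha\kappa)$.

We use two facts from [18]. Marginals of log-concave functions are log-concave (Prékopa). A density $e^{-U}$ on a convex set, with $\nabla^2U\succeq\mathrm{Id}/v$, satisfies $\operatorname{Var}f\le v\,\mathbb E|\nabla f|^2$ (Brascamp–Lieb). Limits of random quantities are in probability.

***Proof of Theorem 1.*** We build small single-peaked blocks of codewords and then cover with a random collection of blocks.

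*Blocks.* Let $k=\lceil n^{2/3}\rceil$, $h=n^{-3}$ and $A=\lceil8nS\rceil$. For a radius $r\in[\frac12\sqrt{nS},2\sqrt{nS}]$, list each $x\in h\mathbb Z^k\subset\mathbb R^n$ with $|x|\le r$ exactly $(A-|x|^2)/h^2$ times. These multiplicities are integers within a factor two of each other.

The list has length $e^{O(k\ln n)}$, uniformly in $r$. Repeat it and pad with copies of the origin to reach a common length $B=e^{o(n)}$, with padding fraction at most $1/n$. Call the result a block.

We claim that the density $f$ induced by a block satisfies $y_i\partial_if(y)<0$ whenever $y_i\neq0$. This is clear for $i>k$ and for the padding. For $i\le k$, group the entries by their other coordinates. It suffices to treat the even functions

$$g(s)=\sum_{|j|\le N}\big(A'-(jh)^2\big)e^{-(s-jh)^2/2},$$

where $Nh\le r$ and $A/2+(Nh)^2\le A'\le A$.

For $s>r$, every term has negative deriv. For $|s|\le r$, consider the density proportional to $(A'-t^2)e^{-(s-t)^2/2}$ on $|t|\le(N+\frac12)h$. By Brascamp–Lieb, its variance is at most $(1+2/A)^{-1}$. Rounding $t$ to $h\mathbb Z$ changes the standard deviation by at most $h$. The rounded probabilities agree with the normalized terms of $g(s)$ up to a factor $1+O(hr)$. Therefore (2) gives, for large $n$,

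$$(\ln g)''(s)\le(1+O(hr))\big((1+2/A)^{-1/2}+h\big)^2-1<0 .$$

Since $g'(0)=0$, the claim follows. In particular $\langle y,\nabla f(y)\rangle<0$ for $y\ne0$, and this property survives rotations and averaging.

*A random block.* Draw $G\sim N(0,S\,\mathrm{Id})$ and let $r$ be $|G|$, clipped to the allowed interval. Rotate the block of radius $r$ uniformly at random. Call the result $U$, with induced density $p_U$, and let $X$ be a uniform entry of $U$.

Comparing lattice counts with volumes, the fraction of entries with $|x|\le r-n^{-1/12}$ is at most

$$\frac1n+2\left(\frac{r-n^{-1/12}+h\sqrt k}{r-h\sqrt k}\right)^{k}\longrightarrow0.$$

Thus $|X|-|G|\to0$. Both vectors are rotation invariant, so they can be coupled with $|X-G|\to0$. Consequently $\bar p=\mathbb Ep_U$ satisfies $\|\bar p-q\|_{TV}\to0$.

*Covering.* Let $Y=X+Z$. The ratios $p_U(Y)/\varphi(Z)$ and $q(Y)/\bar p(Y)$ have mean one, and $\frac1n\ln(\varphi(Z)/q(Y))\to I$. With $\tau=e^{n(R+I)/2}$, Markov's inequality gives $\mathbb P(p_U(Y)>\tau\bar p(Y))\to0$.

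For $M'$ independent blocks, the one-shot soft-covering bound [4], [5] reads

$$\mathbb E\Big\|\frac1{M'}\sum_{i=1}^{M'}p_{U_i}-\bar p\Big\|_{TV}\le\mathbb P\big(p_U(Y)>\tau\bar p(Y)\big)+\frac12\sqrt{\frac\tau{M'}}.$$

This vanishes for $M'=\lfloor e^{nR}/B\rfloor$. Concatenating the blocks of a good realization gives the codebook. ∎

***Proof of Theorem 2.*** We first show that covering determines the posterior mean at most points. Let $p$ be a possibly random Gaussian mixture with $\|p-q\|_{TV}\to0$, and let $Y\sim q$ be independent of it. Then

$$\frac{p(Y)}{q(Y)}\to1,\qquad\frac{|\hat x(Y)-\rho^2Y|}{\sqrt n}\to0. \tag{3}$$

The first limit is immediate. For the second, put $\ell=\ln(p/q)$. By (2), $\nabla\ell(y)=\hat x(y)-\rho^2y$ and $\nabla^2\ell\succeq-\mathrm{Id}$.

Fix $\epsilon>0$ and take an independent $W\sim N(0,\epsilon^2\mathrm{Id}/n)$. The law of $Y+W$ has relative entropy $O(1/n)$ from $q$, so $\ell(Y+W)\to0$. Hence

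$$\langle\nabla\ell(Y),W\rangle\le\ell(Y+W)-\ell(Y)+\tfrac12|W|^2\longrightarrow\tfrac12\epsilon^2 .$$

Given $|\nabla\ell(Y)|\ge\epsilon\sqrt n$, the left side exceeds $\epsilon^2$ with probability at least $\mathbb P(N(0,1)>1)$. That conditioning event must therefore have vanishing probability, which proves (3).

Now draw an index $J$ from the weights, and set $X=x(J)$ and $Y=X+Z$. The law of $Y$ approaches $q$ in total variation, so (3) still holds and $|Y|^2/n\to1+S$. Since $|Z|^2/n\to1$, the ratio $|X|/\sqrt n$ is bounded in probability. Independence then gives

$$\langle X,Z\rangle/n\to0,\qquad|X|^2/n\to S. \tag{4}$$

For (a), let $y'=X+(\kappa+\epsilon)Y$. By (2)–(4),

$$\tfrac1n\langle\nabla\ln p(Y),\,y'-Y\rangle\to-\epsilon .$$

When this inner product is negative, convexity of $\{p\ge p(Y)\}$ forces $p(y')<p(Y)$. On the other hand, $p(y')\ge w_J\varphi((\kappa+\epsilon)Y)$. With probability tending to one,

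$$\frac1n\ln\frac1{w_J}\ge\frac1n\ln\frac{\varphi((\kappa+\epsilon)Y)}{p(Y)}\longrightarrow I+\frac12-\frac{(\kappa+\epsilon)^2}{2\kappa}.$$

The left side is nonnegative and its mean is the rate. Letting $\epsilon\to0$ proves (a).

For (b), define

$$\imath(x,y)=\ln\frac{\varphi(y-x)}{p(y)},\qquad d(x)=\sup_y\imath(x,y)\ge0 .$$

As a function of $y$, $\imath$ has gradient $x-\hat x(y)$ and Hessian $-K(y)$. If $K\preceq L\,\mathrm{Id}$ everywhere, evaluating it at $y+(x-\hat x(y))/L$ yields

$$d(x)\ge\imath(x,y)+\frac{|x-\hat x(y)|^2}{2L}\qquad\text{for all }x,y. \tag{5}$$

Every codeword satisfies $d(x(m))\le\ln(1/w_m)$. By (3) and (4), $\imath(X,Y)/n\to I$ and

$$|X-\hat x(Y)|^2/n\to\kappa^2S+\rho^4=\rho^2.$$

Taking means as before gives $R\ge I+\rho^2/(2L)$. Now set $L=1-\alpha\kappa$. ∎

***Proof of Theorem 3.*** For (a), we design a continuous input and then sample it.

*Sampling.* Suppose that $\mu=\sum_{j\ge1}\pi_j\mu_j$ has $K\preceq L\,\mathrm{Id}$ everywhere, with $L\le1$. Suppose also that $d\le d_j<\infty$ on the support of $\mu_j$. Fix $\epsilon>0$. Draw

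$$M_j=\big\lceil c_0n^3(d_j+j)e^{d_j+\epsilon n}\big\rceil \tag{6}$$

independent codewords from $\mu_j$, and give each the weight $\pi_j/M_j$. We claim that for a universal $c_0$, with probability at least $1-2e^{-e^{\epsilon n}}$,

$$\Big|\frac{p_{\mathcal C}(y)}{p(y)}-1\Big|\le\frac2n,\qquad K_{\mathcal C}(y)\preceq\frac{L+2/n}{1-2/n}\,\mathrm{Id}\qquad\text{for all }y. \tag{7}$$

We use the following theorem of Li, Long and Srinivasan [19]. Consider a class of sets of VC dimension $v$, and let $\gamma,\tau,\delta\in(0,\frac12]$. Take an i.i.d. sample from $\mu$ of size at least a universal multiple of $\gamma^{-2}\tau^{-1}(v\ln\frac1\tau+\ln\frac1\delta)$. With probability at least $1-\delta$, its empirical measure satisfies $|\hat\mu(E)-\mu(E)|\le\gamma(\mu(E)+\tau)$ for every $E$ in the class.

Apply this to each $\mu_j$ with $\gamma=1/n$, $\tau=e^{-d_j}/2$ and $\delta=\exp(-je^{\epsilon n})$. The class consists of balls and their intersections with complements of slabs, so $v=O(n)$. The failure probabilities sum to at most $2e^{-e^{\epsilon n}}$.

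Fix $y$ and a unit vector $u$. Put $f(x)=e^{\imath(x,y)}$ and $g(x)=\langle u,x-\hat x(y)\rangle^2$, so that $\int f\,d\mu=1$ and $\int fg\,d\mu\le L$. Write

$$f=\int_0^\infty\mathbf 1\{f>s\}\,ds,\qquad fg=\int_0^\infty\!\!\int_0^\infty\mathbf 1\{f>s,\ g>t\}\,ds\,dt .$$

All these sets belong to the class. By (5), $f\le e^{d_j-g/2}$ on the support of $\mu_j$. There the first integral runs over a length $e^{d_j}$ and the second over an area $2e^{d_j}$. Integrating the deviations and averaging with weights $\pi_j$, the codebook distribution $\hat\mu$ satisfies

$$\Big|\int f\,d\hat\mu-1\Big|\le\frac2n,\qquad\int fg\,d\hat\mu\le L+\frac2n .$$

The first integral equals $p_{\mathcal C}(y)/p(y)$. The ratio of the second to the first is an upper bound on $u^{\mathsf T}K_{\mathcal C}(y)u$. This proves (7).

*The continuous input.* Fix $\alpha'\in(\alpha,1)$, with corresponding $\theta'$, and put $r^2=n(1+\epsilon)(1+S)$. We thicken the tail of $q$ outside radius $r$ by setting

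$$p(y)=\frac1\Omega\int_1^\infty q(y)\exp\Big(\frac{(1-\alpha')\kappa}{2}\Big[|y|^2\Big(1-\frac1t\Big)-r^2(t-1)\Big]\Big)dt,$$

where $\Omega$ normalizes. The function $|y|^2/t$ is jointly convex, so Prékopa's theorem shows that $p$ is $\alpha'$-curved.

The integrand is a centered Gaussian density with variance in $[1+S,(1+S)t]$, multiplied by

$$\omega(t)=\big(\alpha'+(1-\alpha')/t\big)^{-n/2}e^{-a(1+\epsilon)(t-1)},\qquad a=n(1-\alpha')/2 .$$

Here $\omega(1)=1$ and $(\ln\omega)'\le-a\epsilon$. Thus $\Omega\le1/(a\epsilon)$, and $t-1$ has mean $O(1/n)$ under $\omega/\Omega$. It follows that $\|p-q\|_{TV}\to0$. Moreover $p=\mu*\varphi$ for a rotation-invariant $\mu$, under which $|X|^2/n\to S$ in $L^1$.

Restrict the integral to $t\ge t_0=\max(1,|y|/r)$ and bound $1/t$ by $1/t_0$. This gives

$$p(y)\ge\frac{\epsilon}{1+\epsilon}\,q(y)\exp\Big(\frac{(1-\alpha')\kappa}{2}(|y|-r)_+^2\Big).$$

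Also,

$$\ln\frac{\varphi(y-x)}{q(y)}=nI+\frac{|x|^2}{2S}-\frac{\rho^2}{2}\Big|y-\frac{x}{\rho^2}\Big|^2 .$$

Combining these and maximizing over $y$,

$$d(x)\le nI+\frac{|x|^2}{2S}-\frac{1-\theta'}{2}\Big(\frac{|x|}\rho-\rho r\Big)_+^2+\ln\frac{1+\epsilon}{\epsilon}. \tag{8}$$

The right side increases with $|x|$, because $(1-\theta')/\rho^2\le1/S$.

Let $\mu_j$ be $\mu$ conditioned on $j-1\le|x|^2/(nS(1+\epsilon))<j$, and let $\pi_j$ be the probability of this shell. By (8), we may take $d_j=O(nj)$ and

$$d_1=nI+n(1+\epsilon)(R_{\alpha'}-I)+O(1).$$

The $L^1$ convergence gives $\sum_{j\ge2}j\pi_j\to0$. Hence the sampled codebook has entropy $\ln M_1+o(n)$, and its first $M_1$ codewords carry weight tending to one. For $\alpha'$ near $\alpha$ and small $\epsilon$, (6) gives $\limsup\frac1n\ln M_1<R$. The codebook is isotropic, and (7) with $L=1-\alpha'\kappa$ completes (a).

*The converse.* By averaging, we can fix the norms of all codewords so that the hypotheses of (b) still hold. The directions remain independent and uniform.

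Suppose that the limit inferior of the rates is below $R_\alpha$. Apply the proof of Theorem 2 to good realizations. It shows that $|x(J)|^2/n\to S$ and that $\frac1n\ln(1/w_J)\ge I$ with probability tending to one. Along a subsequence, there are therefore deterministic indices $m=m_n$ with

$$|x(m)|^2/n\to S,\qquad\tfrac1n\ln(1/w_m)\to R\in[I,R_\alpha).$$

Let $p'$ be the normalized mixture of the other codewords. It covers in probability, since $w_m\to0$. Draw $Y\sim q$ independently of those codewords, so that (3) applies to $p'$.

We now generate $x(m)$ from $Y$. The quantity

$$\lambda=w_m\varphi(Y-x(m))/q(Y)$$

depends only on $|Y|$ and the angle between $Y$ and $x(m)$. It decreases continuously in the angle, and at angle $\pi$ it is exponentially small with probability tending to one. Let $\vartheta$ be the least angle at which $\lambda\le n^{-1/2}$, or $\pi$ if there is none. Place $x(m)$ uniformly among the points of its sphere at angle $\vartheta$ from $Y$.

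The direction of $x(m)$ is uniform and independent of the other codewords. The full codebook thus has its original law, and it is $\alpha$-curved with probability tending to one.

By (3) for $p'$, the posterior probability of $m$ at $Y$ is $\lambda(1+o(1))$, which vanishes. Both limits in (3) therefore hold for the full mixture. In particular,

$$|x(m)-\hat x(Y)|^2/n\ge S(1-\rho)^2-o(1)=\rho^2\Delta-o(1). \tag{9}$$

Since $K(Y)\preceq\mathrm{Id}$, a point this far from the posterior mean has posterior probability $O(1/n)$. This rules out $\lambda=n^{-1/2}$, so $\vartheta=0$ with probability tending to one.

It follows that $|Y-x(m)|^2/n\to\Delta$ and $\imath(x(m),Y)/n\to I+\frac12-\frac\Delta2$. Substituting this and (9) into (5) gives

$$R\ge I+\frac12-\frac\Delta2+\frac{\theta\Delta}{2}=R_\alpha ,$$

a contradiction. ∎

***Proof of Theorem 4.*** The difficulty lies far from the origin. As $y$ recedes along a normal to an edge of the codebook's convex hull, the posterior settles on that edge. The bound $K\preceq\mathrm{Id}$ then forbids gaps longer than $2$ between codewords on the edge. We design an input whose posterior passes gradually, as $|y|$ grows, from a truncated Gaussian to a sum of short segments.

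*Two ingredients.* Let $G$ be $N(0,\rho^2\mathrm{Id})$ conditioned on $|G|\le r=\sqrt{2nS}$. Put $\Lambda_1(y)=\ln\mathbb Ee^{\langle G,y\rangle}$ and $\Gamma=6(1+S)$. Then

$$\nabla^2\Lambda_1\preceq\rho^2\mathrm{Id},\qquad|\nabla\Lambda_1|\le r\le\sqrt{\Gamma n},\qquad y^{\mathsf T}\nabla^2\Lambda_1(y)\,y\le\Gamma n. \tag{10}$$

The first bound is Brascamp–Lieb. For the last, let $f$ be the density of $G$ tilted by $y$. Up to a constant, $\langle x,y\rangle=\ln f(x)+|x|^2/(2\rho^2)$. Under any log-concave density $f$ on $\mathbb R^n$, the variance of $\ln f$ is at most $n$ [20]. By Brascamp–Lieb, the other term has variance at most $r^2/\rho^2$. Finally, $2n+2r^2/\rho^2\le\Gamma n$.

Kashin's theorem [21] provides a universal $c>0$ and, for each $n$, vectors $e_1,\dots,e_{2n}$ forming two orthonormal bases such that

$$\sum_j|\langle e_j,y\rangle|\ge c\sqrt n\,|y|\qquad\text{for all }y. \tag{11}$$

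Fix a small $\eta\in(0,\kappa/4]$ and then a large integer $N$, both independent of $n$. Put $D=\sqrt{N/\eta}$ and $V=D^{-1}\sum_j\xi_je_j$, where the $\xi_j$ are independent sums of $N$ fair signs, independent of $G$. With $u_j=\langle e_j,y\rangle/D$, the log-Laplace transform of $V$ satisfies

$$\Lambda_2(y)=N\sum_j\ln\cosh u_j,\qquad\nabla^2\Lambda_2\preceq2\eta\,\mathrm{Id}.$$

*The input.* Let $T=\lceil n^{3/4}\rceil$, $c_1=c\tanh(c/4)/24$, and

$$\psi(t)=c_1N(t+t^2)-4\Gamma\ln\frac{1-t+1/D}{1+1/D}.$$

Then $\psi(0)=0$, and on $[0,1]$,

$$c_1N\le\psi'\le3c_1N+4\Gamma D,\qquad\psi''\ge2c_1N+\Gamma\min\{D^2,(1-t)^{-2}\}. \tag{12}$$

Define

$$\nu=\sum_{t\in\{0,1/T,\dots,1\}}e^{-n\psi(t)}\,\mathrm{Law}\big((1-t)G+\sqrt t\,V\big),\qquad\mu(dx)=\frac{e^{|x|^2/2}}{\Omega}\,\nu(dx),$$

where $\Omega$ normalizes. If $\Lambda$ is the log-Laplace transform of $\nu$, then $p=\mu*\varphi=\varphi e^{\Lambda}/\Omega$. The posterior at $y$ is $\nu$ tilted by $e^{\langle x,y\rangle}$.

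*Covering.* The term $t=0$ of $\Omega\mu$ is a multiple of $N(0,S\,\mathrm{Id})$ restricted to $|x|^2\le2nS$. Its mass is $(1+o(1))e^{nI}$. Since $\Lambda_1(y)\le\rho^2|y|^2/2$ and $\Lambda_2(y)\le\eta|y|^2$, a term with $t>0$ has mass at most

$$e^{-n\psi(t)}(\kappa-2\eta t)^{-n/2}\le e^{nI-nt},$$

provided $c_1N\ge2$. Hence $\Omega=(1+o(1))e^{nI}$ and $\|p-q\|_{TV}\to0$.

*Curvature.* Fix $y$. The posterior of the grid variable $t$ is proportional to $e^{F(t)}$, where

$$F(t)=\Lambda_1((1-t)y)+\Lambda_2(\sqrt t\,y)-n\psi(t).$$

Given $t$, the posterior covariance is at most $(\rho^2+2\eta)\mathrm{Id}$. The posterior mean given $t$ is

$$a(t)=(1-t)\nabla\Lambda_1((1-t)y)+\frac ND\sum_j\sqrt t\,\tanh(\sqrt t\,u_j)\,e_j .$$

It remains to bound the covariance of $a(t)$.

First suppose $|y|\le D\sqrt n$. The function $s\mapsto\ln\cosh\sqrt s$ is concave, so (10) and (12) give $F''\le-2c_1Nn$. On either side of the most likely grid point, the number $i$ of steps from it is stochastically dominated by the law proportional to $\exp(-c_1Nn\,i(i-1)/T^2)$. Thus $\operatorname{Var}t$ is at most a universal multiple of $1/(Nn)+1/T^2$.

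The derivative of $\sqrt t\tanh(\sqrt t\,u)$ is at most $|u|$ in magnitude. Together with (10), this gives

$$|a'(t)|\le2\sqrt{\Gamma n}+2\eta|y|\le2\sqrt{\Gamma n}+2\sqrt{\eta Nn}.$$

For $N\ge\Gamma/\eta$, we obtain $\mathbb E|a(t)-\mathbb Ea(t)|^2\le c_2\eta+o(1)$, with $c_2$ universal.

Now suppose $s=|y|/(D\sqrt n)\ge1$. Use concavity in $t$, the inequality $u\tanh u\ge\tanh(c/4)(|u|-c/4)$, and (11). They give

$$\frac{d}{dt}\Lambda_2(\sqrt t\,y)\ge\frac N2\sum_ju_j\tanh u_j\ge6c_1Nns .$$

By (10) and (12), $F'\ge ns(3c_1N-5\Gamma D)\ge n$ once $N$ is large. Hence $\mathbb P(t<1)\le Te^{-n/T}$. Since $|a(t)|=O(\sqrt n)$, the covariance of $a(t)$ vanishes uniformly in this region.

In both regions, $K(y)\preceq(\rho^2+(2+c_2)\eta+o(1))\mathrm{Id}$. Choose $\eta$ so that $(2+c_2)\eta<(1-\alpha)\kappa$. The bound is then below $1-\alpha\kappa$ by a fixed margin.

*Size.* Let $H(y)=N\sum_j|u_j|$, the largest value of $\langle V,y\rangle$. By (11), $H(y)\ge c\sqrt{\eta Nn}\,|y|\ge2r|y|$ for large $N$. Since $(1-t)/2+\sqrt t\le1$, every $x$ in the support of $\mu$ satisfies $\langle x,y\rangle\le H(y)$.

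The term $t=1$ alone gives $\Lambda(y)\ge H(y)-2nN\ln2-n\psi(1)$. On the support of $\mu$, therefore,

$$d(x)\le n\big(I+2N\ln2+\psi(1)\big)+o(1).$$

Apply (6) and (7) with the single part $\mu_1=\mu$. The resulting codebook is equiprobable, has size $e^{O(n)}$, covers, and is $\alpha$-curved. ∎

## IV. Applications

Total variation gives no useful estimate for events rarer than the distance itself, but curvature does. If $p_{\mathcal C}$ is $\alpha$-curved with $\alpha>0$, then every 1-Lipschitz statistic of the output satisfies

$$\mathbb P\big(f(Y)-\mathbb Ef(Y)>t\big)\le e^{-\alpha\kappa t^2/2}\qquad\text{for all }t>0,$$

by the standard concentration inequality for strongly log-concave densities [22]. With weighted codewords, Theorem 3 supplies this guarantee for less than half a nat of extra entropy per symbol. Its failure probability is doubly exponential. As in [2], a union bound therefore gives the guarantee at once to exponentially many sub-codebooks, such as those of a wiretap code.

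The converse also constrains estimation. The matrix $K$ is the Jacobian of the minimum mean-square estimator $\hat x$, and the proof of Theorem 2(b) placed no upper limit on $L$. Any covering sequence whose estimators are $L$-Lipschitz needs rate at least $I+\rho^2/(2L)$. Codebooks that approach Wyner's limit must have estimators of unbounded sensitivity.

Two questions remain open. We do not know whether careful placement can beat the isotropic rate $R_\alpha$. This matters most at low signal-to-noise ratio, where the bounds on $R^*(0)$ in (1) behave like $S$ and $\sqrt S$. We also do not know the least rate in Theorem 4, where our construction gives a much larger value than the converse.
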